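\documentclass[11pt]{amsart}

\usepackage{mathtools}
\usepackage{amsmath, amsthm, amssymb, amsfonts}
\usepackage{dsfont}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\def \cA{\mathcal{A}}
\def \cC{\mathcal{C}}
\def \cF{\mathcal{F}}
\def \cG{\mathcal{G}}
\def \cH{\mathcal{H}}
\def \cI{\mathcal{I}}
\def \cJ{\mathcal{J}}
\def \cK{\mathcal{K}}
\def \cL{\mathcal{L}}
\def \cM{\mathcal{M}}
\def \cP{\mathcal{P}}
\def \cS{\mathcal{S}}
\def \cT{\mathcal{T}}
\def \cU{\mathcal{U}}
\def \cW{\mathcal{W}}
\def \P{\mathsf P}
\def \E{\mathsf E}
\def \R{\mathbb{R}}
\def \F{\mathbb F}
\def \ud{\mathrm{d}}
\def \e{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathds{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
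\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\title[A Stopper vs.\ Singular-Controller Game without convexity]{Partial regularity of the free-boundaries in a monotone Stopper vs.\ Singular-Controller Game without convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{35R35, 49N60, 60G40, 91A15, 93E20}
\keywords{free-boundary problems, partial regularity, zero-sum games, non-convex singular control, optimal stopping, repelling boundaries}

\begin{document}

\begin{abstract}
Bovo and Milazzo proved global $C^1$-regularity of the value of a finite-horizon game between a stopper and a singular-controller under convexity and monotonicity conditions. We analyse this game on the real line with no convexity. The data are smooth and satisfy standard growth conditions, and the volatility is bounded and non-degenerate. The running payoff is strictly increasing in space and satisfies two monotonicity conditions in time, which are automatic for time-homogeneous data.

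We prove that the controller's free-boundary is the graph of a locally Lipschitz function of the \emph{space} variable. Over any bounded interval, and outside a closed set of times of finite $\frac12$-dimensional Hausdorff measure, this graph consists of finitely many $C^\infty$ curves, alternately reflecting and repelling, and the value is $C^1$. Second-order smooth-fit holds on the reflecting curves and fails, with an explicit jump, on the repelling ones. The stopping boundary is $C^\infty$ wherever it is finite. Examples show that there can be infinitely many exceptional times and that the value need not be $C^1$ at those times.
\end{abstract}

\maketitle

\section{Introduction}
In a stopper vs.\ singular-controller game one player steers a diffusion by adding to it a process of bounded variation, at a price proportional to the total variation. The opponent decides when the game is over and collects the accumulated payoff. The state space splits into a stopping set $\cS$, an action set $\cM$ and a set where both players wait. Understanding optimal play amounts to understanding the free-boundaries between these sets.

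On an infinite horizon and in one dimension the free-boundaries are points, and Hernandez-Hernandez, Simon and Zervos \cite{HSZ} computed them in several examples. On a finite horizon, Bovo, De Angelis and Issoglio \cite{BDI} showed that the game has a value $v$, which solves a variational inequality with obstacle and gradient constraints in a Sobolev class (see \cite{BDhalf} for the half-line). Finer results are available for one-dimensional games whose data are both monotone and convex. For those games Bovo and De Angelis \cite{BDsaddle} proved that $\cS=\{x\le a(t)\}$ and $\cM=\{x\ge b(t)\}$ for two continuous curves, that $v_x$ is the value of an auxiliary optimal stopping problem, and that reflection along $b$ is optimal. Bovo and Milazzo \cite{BM} then proved that $v$ is $C^1$ and that $v_{xx}$ and $v_{tx}$ are continuous across $b$. They presented their theorem as a first step towards the structure of the free-boundaries and their integral equations.

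Convexity is what produces the single curve $b$ and the auxiliary stopping problem, just as it underlies the classical link between singular control and optimal stopping \cite{KS}. It is also restrictive. On $\R$, the setting of \cite{BDsaddle,BM} has constant volatility and convex drift, and it excludes all non-constant bounded running payoffs. In this paper we ask what the free-boundaries look like when convexity is dropped. We work on $\R$ with smooth data and retain only the monotonicity conditions, with a running payoff that is strictly increasing in space (Assumptions \ref{ass:1} and \ref{ass:2}).

Our answer is Theorem \ref{thm:main}. The action set is $\cM=\{t\le\theta(x)\}$ for a locally Lipschitz function $\theta$. Over a bounded interval, and away from a closed set of times of finite $\cH^{1/2}$-measure, the graph of $\theta$ consists of finitely many smooth curves of two types. Where $\theta$ increases, the controller reflects the process and the conclusions of \cite{BM} hold. Where $\theta$ decreases, the controller makes the process jump across $\cM$, and $v_{xx}$ has a strictly negative jump which we compute. The stopping boundary has no singular times. As a consequence, we express $v$ in terms of the data and the free-boundaries, and we show that second-order smooth-fit holds throughout the continuation set if and only if $\theta$ is non-decreasing (Corollary \ref{cor:main}). The exceptional times cannot be removed. Without convexity, $C^1$-regularity fails even for Brownian motion with a time-homogeneous payoff. With a time-dependent payoff, a time-section of $\cM$ can be any non-empty compact set (Proposition \ref{prop:examples}).

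The difficulty is that $v_x$ no longer solves an obstacle problem. Its equation contains a measure on each repelling curve, whose mass depends on the position of the reflecting curve to its left. Moreover, nothing bounds the number of curves a priori. Two new estimates overcome this. The first is a lower bound on $-v_{tx}$ (Proposition \ref{prop:lip}), obtained from a barrier which uses the monotonicity in time of the penalised control. The second says that a waiting interval of length $\ell$ between two points of $\cM$ has existed for a time of order at most $\ell^2$ (Proposition \ref{prop:gap}). Together they lead to a regularity criterion: up to countably many exceptions, a time is regular if the length of the action set varies near that time by less than a small multiple of the square root of the time increment.

Regularity of free-boundaries in finite-horizon singular control goes back to Soner and Shreve \cite{SS}, who treat convex problems. The recent regularity results for value functions in \cite{CQ} concern concave maximisation problems. Repelling boundaries, and the failure of smooth-fit on them, were found by De Angelis, Ferrari and Moriarty \cite{DFM} in an explicitly solvable non-convex problem on an infinite horizon; the terminology comes from \cite{KOWZ}. We are not aware of a general regularity result for such boundaries on a finite horizon. This applies also to the single-agent monotone follower problem, which our setting contains as the case where stopping early never pays.

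We borrow several ideas from the Stefan problem. Writing the interface as a Lipschitz graph over space is due to Caffarelli \cite{Caf}. Our reflecting curves behave like fronts of the supercooled Stefan problem \cite{DNS,Mun,EKM}, and \eqref{eq:nondeg} below is the analogue of a non-degeneracy estimate of Munoz \cite{Mun}. Bounds on the dimension of the set of singular times for Stefan problems are proved in \cite{FRS,EKM}. Those problems have no repelling curves, and the results do not apply here. Our final covering argument is the one familiar from the Navier--Stokes equations \cite{Sch}. The use of hitting times to obtain continuity of derivatives follows \cite{DP,BM}, and the passage to $C^\infty$ uses the Legendre transform of Kinderlehrer and Nirenberg \cite{KN}.

The rest of the paper proceeds as follows. Section \ref{sec:setting} describes the game and the assumptions. Section \ref{sec:main} derives the basic properties of $v$ and states the main theorem. The two estimates are proved in Sections \ref{sec:lip} and \ref{sec:gaps}. Sections \ref{sec:a} and \ref{sec:theta} establish smoothness at the stopper's and at the controller's boundary, respectively. Section \ref{sec:ex} contains the examples.

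\section{Problem formulation and main assumptions}\label{sec:setting}

Let $W$ be a Brownian motion on a filtered probability space $(\Omega,\cF,\F,\P)$ satisfying the usual conditions. Fix $T>0$, $r\ge0$ and $\alpha_0>0$. For $t\in[0,T]$, let $\cT_t$ be the set of stopping times with values in $[0,T-t]$. Let $\cA_t$ be the set of adapted c\`adl\`ag processes $\nu$ with $\nu_{0-}=0$ whose total variation $|\nu|_{T-t}$ is square integrable. The controlled state is
\[
X^\nu_s=x+\int_0^s\mu(X^\nu_l)\,\ud l+\int_0^s\sigma(X^\nu_l)\,\ud W_l+\nu_s,
\]
and the controller pays to the stopper the expected amount
\[
\cJ_{t,x}(\tau,\nu)\coloneqq\E_x\Big[\e^{-r\tau}g(t+\tau)+\int_0^\tau\e^{-rs}h(t+s,X^\nu_s)\,\ud s+\int_{[0,\tau]}\e^{-rs}\alpha_0\,\ud|\nu|_s\Big].
\]
We study
\[
v(t,x)\coloneqq\adjustlimits\inf_{\nu\in\cA_t}\sup_{\tau\in\cT_t}\cJ_{t,x}(\tau,\nu),
\]
which is the value of the game in the sense of \cite[Th.\ 3.3]{BDI}. We set $A\coloneqq\sigma^2/2$ and
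\begin{gather*}
\cL\varphi\coloneqq A\varphi_{xx}+\mu\varphi_x,\qquad \cG\varphi\coloneqq(A\varphi_x+\mu\varphi)_x-r\varphi,\\
\Theta(t,x)\coloneqq\dot g(t)-rg(t)+h(t,x),\qquad H(t,x)\coloneqq\Theta(t,x)+\alpha_0\big(\mu(x)-rx\big).
\end{gather*}
Notice that $(\cL\varphi-r\varphi)_x=\cG\varphi_x$. The next two assumptions are in force throughout, and `smooth' always means $C^\infty$.

\begin{assumption}[{\bf Dynamics}]\label{ass:1}
The functions $\mu,\sigma:\R\to\R$ are smooth, $\mu_x$ and $\sigma$ are bounded together with all their derivatives, and $\inf\sigma>0$.
\end{assumption}

\begin{assumption}[{\bf Payoff}]\label{ass:2}
The functions $g:[0,T]\to\R$ and $h:[0,T]\times\R\to\R$ are smooth and:
\begin{itemize}
\item[i)] $h$ is bounded from below, $h$ and $h_t$ have at most quadratic growth, and all derivatives of $h$ have polynomial growth;
\item[ii)] $h_x>0$, $\Theta_t\le0$ and $h_{tx}\le0$.
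\end{itemize}
\end{assumption}

The conditions in (ii) are the monotonicity conditions of \cite{BDsaddle,BM}, the first one in strict form. The last two are automatic when $g$ and $h$ do not depend on time. We do not require convexity of $\mu$ or $h$.

The letters $c,C$ denote positive constants which may change from line to line. We use the standard theory of linear parabolic equations (maximum principles, Hopf's lemma, Harnack's inequality, Schauder and $L^p$ estimates) after reversing time; see \cite{Lie}.

\section{Initial properties of the value function and the main theorem}\label{sec:main}

\subsection{A penalised problem}
As in \cite{Ev,BDI} we penalise the constraints. The exponential form of the gradient penalty will matter in Section \ref{sec:lip}. For $\eps\in(0,1)$, let $\beta_\eps,\gamma_\eps:\R\to[0,\infty)$ be smooth convex functions with bounded derivatives such that
\[
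\beta_\eps(y)=\eps\,\e^{y/\eps}\ \text{ for }y\le1,\qquad \gamma_\eps(y)=0\ \text{ for }y\ge\eps,\qquad\gamma_\eps(0)=1+\sup\Theta^-.
\]
Then $\beta_\eps'>0\ge\gamma_\eps'$. Consider
\begin{equation}\label{eq:pen}
u^\eps_t+\cL u^\eps-ru^\eps+\Theta=\beta_\eps(u^\eps_x-\alpha_0)-\gamma_\eps(u^\eps),\qquad u^\eps(T,\cdot)=0.
\end{equation}
The nonlinearity is smooth with bounded derivatives. Hence \eqref{eq:pen} has a solution in $C^{1,2}([0,T]\times\R)$ which grows polynomially, together with $u^\eps_t$, $u^\eps_x$ and $u^\eps_{xx}$ (see, e.g., \cite{PP}). It is smooth for $t<T$ by Schauder estimates. We write
\[
p^\eps\coloneqq u^\eps_x,\quad w^\eps\coloneqq-u^\eps_t,\quad q^\eps\coloneqq-u^\eps_{tx},\quad\beta^\eps\coloneqq\beta_\eps(p^\eps-\alpha_0),\quad B^\eps\coloneqq\beta'_\eps(p^\eps-\alpha_0).
\]

\begin{lemma}\label{lem:pen}
The functions $u^\eps,p^\eps,w^\eps,q^\eps$ are non-negative, and $u^\eps+w^\eps\le C(1+x^2)$ with $C$ independent of $\eps$. For every $R>0$ there is $M>0$ such that, for all small $\eps$,
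\begin{equation}\label{eq:penbounds}
\beta^\eps+|p^\eps_x|\le M,\qquad p^\eps\le\alpha_0+\eps\log(M/\eps),\qquad\beta^\eps=\eps B^\eps\qquad\text{on }[0,T]\times[-R,R].
\end{equation}
\end{lemma}

\begin{proof}
We omit the superscript $\eps$. Differentiation of \eqref{eq:pen} gives
\begin{align}
p_t+\cG p-Bp_x+\gamma_\eps'(u)p&=-h_x,\label{eq:p}\\
w_t+\cL w-Bw_x-\big(r-\gamma_\eps'(u)\big)w&=\Theta_t.\label{eq:w}
\end{align}
Since $p(T,\cdot)=0$ and $h_x>0$, the Feynman--Kac formula yields $p\ge0$. Therefore the rate $k\coloneqq r-\gamma'_\eps(u)\ge0$ is non-increasing in $x$. Let $Z$ be the diffusion with drift $\mu(\cdot)-B(t+s,\cdot)$ and volatility $\sigma$, started from $x$, and put $\Pi_s\coloneqq\exp(-\int_0^sk(t+l,Z_l)\ud l)$. By \eqref{eq:w},
\[
w(t,x)=\E\Big[\Pi_{T-t}\,w(T,Z_{T-t})-\int_0^{T-t}\Pi_s\,\Theta_t(t+s,Z_s)\,\ud s\Big].
\]
Both $-\Theta_t$ and $w(T,\cdot)=\Theta(T,\cdot)-\beta_\eps(-\alpha_0)+\gamma_\eps(0)$ are non-negative and non-decreasing in $x$. By the comparison theorem for SDEs, $Z$ is non-decreasing in its starting point and $Z\le X^0$. Hence $w$ is non-decreasing in $x$, that is $q\ge0$, and $0\le w\le C(1+x^2)$. Integrating in time gives $0\le u\le C(1+x^2)$. In particular $\gamma_\eps(u)\le\gamma_\eps(0)$.

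Equation \eqref{eq:pen} can be written as
\begin{equation}\label{eq:Apx}
Ap_x-\beta=w-\mu p+ru-\Theta-\gamma_\eps(u).
\end{equation}
Thus $Ap_x\ge\beta-C_1(1+p)$ for $|x|\le R+1$, with $C_1$ independent of $\eps$. Let $M_1\coloneqq2C_1(2+\alpha_0)$ and $\bar p\coloneqq\alpha_0+\eps\log(M_1/\eps)$. For small $\eps$ we have $\bar p\le\alpha_0+1$, and wherever $p\ge\bar p$ convexity gives
\[
\beta\ge M_1\big(1+(p-\bar p)/\eps\big)\ge2C_1(1+p),\qquad\text{so that}\qquad p_x\ge c\,(p-\bar p+\eps)/\eps.
\]
If $p(t,x_0)\ge\bar p$ for some $|x_0|\le R$, then $p(t,x)-\bar p+\eps\ge\eps\,\e^{c(x-x_0)/\eps}$ on $[x_0,x_0+1]$. For small $\eps$ this contradicts the bounds on $u$. Hence $p<\bar p$ and $\beta\le M_1$ for $|x|\le R$, and \eqref{eq:penbounds} follows from \eqref{eq:Apx}.
\end{proof}

From now on $u\coloneqq v-g$ and
\[
m\coloneqq u_t+\cL u-ru+\Theta=v_t+\cL v-rv+h.
\]
In $[0,T]\times\R$ we define the continuation set $\cC\coloneqq\{u>0\}$, the inaction set $\cI\coloneqq\{u_x<\alpha_0\}$, their complements $\cS\coloneqq\cC^c$ and $\cM\coloneqq\cI^c$, and the waiting set $\cW\coloneqq\cC\cap\cI$.

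\begin{proposition}\label{prop:limit}
We have $u^\eps\to u$ and $p^\eps\to u_x$ locally uniformly on $[0,T]\times\R$, and $u_t,u_{xx}\in L^\infty_{\ell oc}$. Moreover:
\begin{itemize}
\item[i)] $u\ge0$, $0\le u_x\le\alpha_0$, and both $u$ and $u_x$ are non-increasing in $t$;
\item[ii)] $m\ge0$ a.e.\ on $\cC$ and $m\le0$ a.e.\ on $\cI$;
\item[iii)] $u$ is smooth on $\cW$, where $u^\eps\to u$ locally uniformly with all derivatives, and $u_{tx}<0$ on $\cW$.
\end{itemize}
\end{proposition}

\begin{proof}
By Lemma \ref{lem:pen} and interpolation, the functions $u^\eps$ and $p^\eps$ are locally equicontinuous. Let $\tilde u$ be a limit of $u^\eps$ along a sequence. Then $\tilde u_t,\tilde u_{xx}\in L^\infty_{\ell oc}$, and (i) and (ii) hold for $\tilde u$. We show that $\tilde u=u$.

The process $Z$ in the previous proof equals $X^{\nu^\eps}$ for $\nu^\eps_s\coloneqq-\int_0^sB^\eps(t+l,Z_l)\ud l$. Convexity gives $B^\eps p^\eps-\beta^\eps\ge\alpha_0B^\eps-\eps$. Since $u^\eps\ge0$ and $\gamma_\eps\ge0$, It\^o's formula yields, for every $\tau\in\cT_t$,
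\[
u^\eps(t,x)\ge\E\Big[\int_0^\tau\e^{-rs}(\Theta+\alpha_0B^\eps)(t+s,Z_s)\,\ud s\Big]-\eps T=\cJ_{t,x}(\tau,\nu^\eps)-g(t)-\eps T.
\]
Hence $\tilde u\ge u$.

Conversely, fix $\nu\in\cA_t$ and $n>|x|$. Let $\tau_n\le T-t$ be the first time $s$ at which $\tilde u(t+s,X^\nu_s)\le1/n$ or $|X^\nu_s|\ge n$. For small $\eps$ the term $\gamma_\eps(u^\eps)$ vanishes along the path before $\tau_n$. We apply It\^o's formula to $u^\eps$ on $[0,\tau_n)$, use \eqref{eq:penbounds} and let $\eps\to0$. We then use $|\tilde u_x|\le\alpha_0$ for the jump at $\tau_n$. This gives
\[
\tilde u(t,x)\le\cJ_{t,x}(\tau_n,\nu)-g(t)+\E\big[\tilde u(t+\tau_n,X^\nu_{\tau_n})\big].
\]
The last term vanishes as $n\to\infty$, because $\sup_s|X^\nu_s|$ is square integrable. Thus $\tilde u\le u$.

On compact subsets of $\cW$ we have $\gamma_\eps(u^\eps)=0$ and $p^\eps-\alpha_0\le-c$ for small $\eps$. Since $\beta_\eps\to0$ with all its derivatives on $(-\infty,-c]$, interior estimates give the convergence in (iii). The function $q\coloneqq-u_{tx}\ge0$ solves $q_t+\cG q=h_{tx}\le0$ in $\cW$. Suppose $q(t_0,x_0)=0$ at a point of $\cW$, and let $t_1\in(t_0,T]$ be the first zero of $u(\cdot,x_0)$. The segment $[t_0,t_1)\times\{x_0\}$ lies in $\cW$, and $q$ vanishes on it by the strong maximum principle. Hence $u_x(t_0,x_0)=u_x(t_1,x_0)=0$, which is a minimum of $u_x$. At $(t_0,x_0)$ we obtain $-h_x=u_{tx}+\cG u_x\ge0$, a contradiction.
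\end{proof}

\subsection{Free-boundaries}
Since $u_x=0$ on $\cS$, we have $\cM\subset\cC$. Define
\[
a(t)\coloneqq\inf\{x:u(t,x)>0\}\in[-\infty,\infty],\qquad\theta(x)\coloneqq\sup\{t:(t,x)\in\cM\}\vee0.
\]
By Proposition \ref{prop:limit}(i), $a$ is non-decreasing and, for $t\in(0,T)$,
\[
(t,x)\in\cS\iff x\le a(t),\qquad\qquad(t,x)\in\cM\iff t\le\theta(x).
\]
We write $\cM_t\coloneqq\{x:\theta(x)\ge t\}$ and call the components of $\R\setminus\cM_t$ the \emph{gaps} at time $t$.

A \emph{window} is a compact interval $I=[x_*,R]$ with $u_x(0,x_*)<\alpha_0$, so that the line $x=x_*$ never meets $\cM$. Because $u(0,\cdot)\ge0$, the point $x_*$ can be taken arbitrarily far to the left. Thus every bounded interval is contained in a window.

\begin{definition}\label{def:reg}
A time $t_0\in(0,T)$ is \emph{regular} for the window $I$ if, in a neighbourhood of $\{t_0\}\times I$, the graph of $\theta$ consists of finitely many smooth curves
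\[
b_1(t)<j_1(t)<b_2(t)<j_2(t)<\cdots,\qquad\dot b_i>0>\dot j_i,
\]
(there may be none, and the last one may be of either type), and in that neighbourhood:
\begin{itemize}
\item[i)] $v$ is smooth up to each curve from both sides, and $v_t$ is continuous across it;
\item[ii)] on the component of $\cM$ with left boundary $b_i$, the function $v$ is smooth and $m(t,x)=H(t,x)-H(t,b_i(t))$;
\item[iii)] on the \emph{reflecting} curves $b_i$ we have $v_{xx}=v_{tx}=0$ from both sides, and $H_x>0$;
\item[iv)] on the \emph{repelling} curves $j_i$ the limits from the right satisfy
\begin{equation}\label{eq:jump}
v_{xx}(t,j_i(t)+)=-\frac{H(t,j_i(t))-H(t,b_i(t))}{A(j_i(t))}<0,\qquad v_{tx}=-\dot j_i\,v_{xx}<0.
\end{equation}
\end{itemize}
The other times in $(0,T)$ are \emph{singular}, and their set is denoted by $\Sigma_I$.
\end{definition}

\subsection{Main result}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:1} and \ref{ass:2} hold.
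\begin{itemize}
\item[i)] The function $\theta$ is locally Lipschitz on $\R$.
\item[ii)] For every window $I$, the set $\Sigma_I$ is closed in $(0,T)$ and has finite $\frac12$-dimensional Hausdorff measure. The value function is $C^1$ on $\big((0,T)\setminus\Sigma_I\big)\times I$.
\item[iii)] The function $a:(0,T)\to[-\infty,\infty]$ is continuous. Wherever it is finite, it is smooth with $\dot a>0$, the value function is smooth up to it from both sides and $C^1$ across it, and $v_{xx}(t,a(t)+)=-\Theta(t,a(t))/A(a(t))>0$.
\end{itemize}
\end{theorem}

\begin{proof}
Parts (i) and (iii) are Proposition \ref{prop:lip} and Theorem \ref{thm:a}. The set of regular times is open by definition, and the bound on $\cH^{1/2}(\Sigma_I)$ is Theorem \ref{thm:size}. The $C^1$-regularity follows from Definition \ref{def:reg}, part (iii) and Proposition \ref{prop:limit}(iii).
\end{proof}

For $t\in(0,T)$ let $\pi(t,x)\coloneqq\sup\{y\le x:\theta(y)<t\}$. This is the left end of the component of $\cM_t$ that contains $x$, and it equals $x$ when $x\notin\cM_t$.

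\begin{corollary}\label{cor:main}
Under Assumptions \ref{ass:1} and \ref{ass:2}, the following hold.
\begin{itemize}
\item[i)] With $\Theta^{a,\theta}(t,x)\coloneqq\Theta(t,x)\ind_{\{x>a(t)\}}-H(t,x)+H(t,\pi(t,x))$, we have
\[
v(t,x)=g(t)+\E_x\Big[\int_0^{T-t}\e^{-rs}\,\Theta^{a,\theta}(t+s,X^0_s)\,\ud s\Big].
\]
\item[ii)] The derivative $v_{xx}$ is continuous on $\cC\cap\{t>0\}$ if and only if $\theta$ is non-decreasing. When $\theta$ is not non-decreasing, the distributional inequality $v_{tx}+\cG v_x+h_x\ge0$ fails in $\cC$.
\end{itemize}
\end{corollary}

\begin{proof}
Almost every time is regular for any given window. Hence $m=\Theta-\Theta^{a,\theta}$ a.e., by Definition \ref{def:reg}(ii). Part (i) follows from the It\^o--Krylov formula and localisation. Here we use the quadratic growth of $u$ and $\Theta$, and monotone convergence for the term $m\ind_\cM\ge0$.

For (ii), notice that $v_{tx}+\cG v_x+h_x=m_x$. If $\theta$ is non-decreasing there are no repelling curves, and $m_x=H_x\ind_\cM$ in $\cC$. Then $v_{xx}$ is continuous by the $L^p$ estimates for $v_x$ and Sobolev embedding. Otherwise $\theta(x_1)>\theta(x_2)$ for some $x_1<x_2$, and there is a repelling curve at any regular time between these two values. By \eqref{eq:jump}, $v_{xx}$ jumps across it and $m_x$ has a negative singular part on it.
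\end{proof}

The inequality in Corollary \ref{cor:main}(ii) is the one on which the auxiliary stopping problem of \cite{BDsaddle,BM} rests.

\begin{remark}
The names of the curves describe the controller's behaviour. Near a regular time, reflect the state downwards at each $b_i$, and move it at once to $b_i(t)$ whenever it lies in $(b_i(t),j_i(t)]$. Each jump takes the state to a gap further to the left, so there are finitely many of them. By It\^o's formula, the discounted value plus the accumulated cost is a martingale until the state reaches $\cS$ or leaves the neighbourhood in Definition \ref{def:reg}. We do not construct the control across singular times.
\end{remark}

\section{Lipschitz continuity of the boundary \texorpdfstring{$\theta$}{theta}}\label{sec:lip}

In the rest of the paper we use the notation
\[
z\coloneqq\alpha_0-u_x\ge0,\qquad w\coloneqq-u_t\ge0,\qquad q\coloneqq w_x=z_t\ge0.
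\]
We also let $d(t,x)\coloneqq\inf\{y-x:y\ge x,\ (t,y)\in\cM\}$ be the distance to the next action point on the right.

\begin{proposition}\label{prop:lip}
The function $\theta$ is locally Lipschitz. Moreover, for every compact $\cK\subset\cC$ there is $c>0$ such that
\begin{equation}\label{eq:nondeg}
q\ge c\,(d\wedge1)\qquad\text{on }\cK\cap\cW.
\end{equation}
\end{proposition}

\begin{proof}
Fix a window $[x_*,R]$. Take $\eta>0$ so small that $u>\eta$ on the compact set $\cM\cap([0,T]\times[x_*,R])$, and let
\[
\cU\coloneqq\{(t,x)\in[0,T)\times(x_*,R):u(t,x)>\eta\}.
\]
The boundary of $\cU$ relative to $[0,T]\times\R$ lies in the union of $\{x=R\}$ and a compact set $\Gamma\subset\cW$. By Proposition \ref{prop:limit}(iii), $q^\eps\ge c$ on $\Gamma$ for small $\eps$. Also $\gamma_\eps(u^\eps)=0$ near $\overline\cU$.

In Steps 1--3 we omit the superscript $\eps$, and all constants are independent of $\eps$. Put
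\[
J[\varphi]\coloneqq A\varphi_x+(\mu-B)\varphi,\qquad\cP\varphi\coloneqq-\varphi_t-(J[\varphi])_x+r\varphi.
\]
Differentiating \eqref{eq:p} in time gives $\cP q=-h_{tx}\ge0$ in $\cU$.

\textbf{Step 1: a barrier.} Define
\[
Q(t,x)\coloneqq\e^{rt}\int_x^R\frac{R-y}{A(y)}\exp\Big(-\int_x^y\frac{B(t,\xi)-\mu(\xi)}{A(\xi)}\,\ud\xi\Big)\ud y.
\]
Since $B\ge0$, we have $0\le Q\le C$. A direct calculation gives $J[Q]=-\e^{rt}(R-x)$. Moreover $B_t=-\beta_\eps''q\le0$, so that $\e^{-rt}Q$ is non-decreasing in $t$. Therefore $\cP Q\le-1$.

\textbf{Step 2: a cut-off for $p_x$.} Let $\chi(x)\coloneqq(R-x)^2$, $k\coloneqq\chi_x-\chi A_x/A$ and $\psi\coloneqq\chi p_x+\eps k$. By \eqref{eq:p},
\[
Ap_{xx}+(\mu-B)p_x=q-A_xp_x+(r-\mu_x)p-h_x.
\]
Using also $\eps B=\beta$, we find
\[
J[\psi]=\chi q+k\,(Ap_x-\beta)+\chi\big((r-\mu_x)p-h_x\big)+\eps(Ak_x+\mu k).
\]
By \eqref{eq:Apx} and Lemma \ref{lem:pen}, the functions $Ap_x-\beta$ and $(Ap_x-\beta)_x-q$ are bounded on $\cU$. Hence $(J[\psi])_x=\chi q_x+(\chi_x+k)q+O(1)$. Since $-\psi_t=\chi q_x$, the terms with $q_x$ cancel in $\cP\psi$, and
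\[
|\cP\psi|\le C_2(1+q)\qquad\text{in }\cU.
\]

\textbf{Step 3: comparison.} For $K\ge C_2$, the functions $\Psi_\pm\coloneqq K\e^{T-t}q\pm\psi-C_2Q$ satisfy
\[
\cP\Psi_\pm\ge Kq-C_2(1+q)+C_2\ge0.
\]
On $\{x=R\}$ we have $\psi=Q=0$, so $\Psi_\pm\ge0$. On $\Gamma$ we have $\Psi_\pm\ge0$ if $K$ is large, independently of $\eps$. For fixed $\eps$ the operator $\cP$ has bounded coefficients on $\cU$, and the maximum principle gives
\begin{equation}\label{eq:key}
|\chi p^\eps_x+\eps k|+C_2Q\le K\e^Tq^\eps\qquad\text{in }\cU.
\end{equation}

\textbf{Step 4: the limit.} Let $\cU'\coloneqq\cU\cap\{x<R-2\}$ and $L\coloneqq K\e^T$. By \eqref{eq:key}, $|p_x^\eps|\le-Lp^\eps_t+C\eps$ in $\cU'$. Hence $u_x$ is non-decreasing along every segment $\xi\mapsto(t-L\xi,x\pm\xi)$ contained in $\cU'$. Recall that $u_x\le\alpha_0$ and that $\cU'$ is a neighbourhood of $\cM\cap\{x_*<x<R-2\}$. So a segment of this form which starts in $\cM$ stays in $\cM$ for as long as it remains in $[0,T]\times(x_*,R-2)$. This proves that $\theta$ is $L$-Lipschitz on $(x_*,R-2)$.

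Let now $(t,x)\in\cU'\cap\cW$. Then $B^\eps(t,\cdot)\to0$ locally uniformly on $[x,x+(d(t,x)\wedge1))$. Fatou's lemma gives $\liminf_{\eps\to0}Q(t,x)\ge c\,(d(t,x)\wedge1)$, and \eqref{eq:key} yields the inequality in \eqref{eq:nondeg} on $\cU'\cap\cW$. Both claims follow, because the window can be arbitrarily large and $\eta$ arbitrarily small.
\end{proof}

\section{Smooth-fit and the age of short gaps}\label{sec:gaps}

Let $\hat u\coloneqq u-\alpha_0x$, so that $\hat u_x=-z$, and let $D\coloneqq Az_x+\mu z$. The definition of $m$ becomes
\begin{equation}\label{eq:D}
D+m=H-w-r\hat u.
\end{equation}
This holds almost everywhere, and pointwise in $\cW$, where $m=0$. Differentiating in $x$, we get
\begin{equation}\label{eq:z}
D_x=H_x-q+rz,\qquad\text{that is,}\qquad z_t+\cG z=H_x\qquad\text{in }\cW.
\end{equation}
Notice that $D$ is a positive multiple of $\big(z\exp\int_0^x\mu/A\big)_x$. The first lemma gives second-order smooth-fit at the right end of every gap, at every time.

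\begin{lemma}\label{lem:fit}
Let $t\in(0,T)$ and let $y\in\R$ be the right end of a gap at time $t$. Then $z_x(t,y-)=D(t,y-)=0$ and $H_x(t,y)\ge0$. If $H_x(t,y)=0$, then $H_{xx}(t,y)<0$.
\end{lemma}

\begin{proof}
We work in a rectangle around $(t,y)$ contained in $\cC$. For $s<t$ the point $y$ is interior to $\cM_s$, because $\theta$ is continuous. So, for a.e.\ such $s$, we have $D+m=m\ge0$ a.e.\ near $y$. By \eqref{eq:D}, $(D+m)(s,\cdot)$ is a Lipschitz function minus the non-decreasing function $w(s,\cdot)$. Hence
\[
(D+m)(s,x)\ge-C(y-x)\qquad\text{for a.e.\ }x<y.
\]
Since $m=0$ on $\cW$ and $D=0$ a.e.\ on $\cM_s$, the same bound holds for $D(s,x)$. Integrating it and letting $s\uparrow t$, we obtain $z(t,x)\le C(y-x)^2$ for $x<y$. In the gap $D(t,\cdot)$ is bounded and $D_x\le C$ near $y$, so $D(t,y-)$ exists. The quadratic bound forces $z_x(t,y-)=D(t,y-)=0$.

As $z(t,\cdot)>0$ in the gap, $D(t,\cdot)$ takes negative values arbitrarily close to $y$. Hence $D_x(t,x_n)>0$ along a sequence $x_n\uparrow y$. By \eqref{eq:z} and \eqref{eq:nondeg},
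\[
H_x(t,x_n)>c(y-x_n)-C(y-x_n)^2,
\]
which implies the remaining claims.
\end{proof}

Let $(t,x)\in\cW$ with $t>0$ and $d=d(t,x)<\infty$. Lemma \ref{lem:fit}, \eqref{eq:z} and $q\ge0$ give $-D(t,x)\le\int_x^{x+d}(H_x+rz)(t,\xi)\ud\xi$. By Gronwall's inequality,
\begin{equation}\label{eq:quad}
z(t,x)\le C_3\,d^2\max_{[x,x+d]}H_x^+(t,\cdot),
\end{equation}
where $C_3$ depends only on a bounded interval containing $[x,x+d]$.

\begin{proposition}\label{prop:gap}
For every compact interval there is $C_0>0$ such that, for all $x_1<x<x_2$ in that interval,
\[
\theta(x)\ge\min\{\theta(x_1),\theta(x_2)\}-C_0(x_2-x_1)^2.
\]
\end{proposition}

\begin{proof}
Let $t\coloneqq\min\{\theta(x_1),\theta(x_2)\}$ and $\ell\coloneqq x_2-x_1$. Since $0\le\theta\le T$, we may assume that $t>0$ and that $\ell$ is small. On the lateral sides of $P\coloneqq((t-\ell)^+,t]\times[x_1,x_2]$ we have $z=0$, so $d\le\ell$ in $P$. Since $u$ is non-decreasing in $x$, the rectangle $P$ lies in a compact subset of $\cC$ that does not depend on $x_1,x_2$.

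Put $\kappa\coloneqq\sup_PH_x^+$, so that $z\le C_3\kappa d^2$ in $P$ by \eqref{eq:quad}. Fix $N>0$, independent of $x_1,x_2$, such that the oscillation of $H_x$ on $P$ is at most $N\ell/2$.

\textbf{Case 1:} $\kappa\le N\ell$. Wherever $z>0$ in $P$, \eqref{eq:nondeg} gives
\[
z_t\ge cd\ge c\sqrt{z/(C_3N\ell)}.
\]
If $z(s,x)>0$ with $(s,x)\in P$, integration over $[s,t]$ yields
\[
\frac{c\,(t-s)}{2\sqrt{C_3N\ell}}\le\sqrt{z(t,x)}\le\ell\sqrt{C_3N\ell}.
\]
Thus $t-s\le2C_3N\ell^2/c$, and the claim follows.

\textbf{Case 2:} $\kappa>N\ell$. Now $H_x\ge\kappa/2$ on $P$. We may assume that $s_1\coloneqq t-4C_3\ell^2$ is positive. Suppose that the maximum of $z(s,x)+\kappa(t-s)/4$ over $[s_1,t]\times[x_1,x_2]$ exceeds $C_3\kappa\ell^2$. It is then attained at a point where $s<t$ and $z>0$. At that point $z_t\le\kappa/4$, $z_x=0$ and $z_{xx}\le0$. By \eqref{eq:z},
\[
\kappa/2\le H_x\le\kappa/4+(\mu_x-r)z\le\kappa/4+C\kappa\ell^2,
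\]
which is impossible for small $\ell$. Hence $z(s_1,\cdot)=0$ on $[x_1,x_2]$, that is $\theta\ge s_1$ there.
\end{proof}

\section{Smoothness at the boundary \texorpdfstring{$a$}{a}}\label{sec:a}

All three types of curves will be treated with the next lemma, which is a version of the method of \cite{KN}.

\begin{lemma}\label{lem:leg}
Let $P=[t_1,t_2]\times[x_0-\eta,x_0+\eta]$, let $\varphi\in C(P)$, and let $f:[t_1,t_2]\to[x_0-\eta/2,x_0+\eta/2]$ be any function. Suppose that near each point of $P^+\coloneqq P\cap\{x>f(t)\}$ the function $\varphi$ is smooth and solves
\[
\varphi_t+A_2\varphi_{xx}+A_1\varphi_x+A_0\varphi=F,
\]
where $A_2>0$, $A_1$, $A_0$ and $F$ are smooth on $P$. Suppose also that $c\le\varphi_{xx}\le C$ on $P^+$, and that $\varphi(t,f(t))=\varphi_x(t,f(t)+)=0$ for all $t$. Then, for $t\in(t_1,t_2)$, the function $f$ is smooth and $\varphi$ is smooth on $P^+$ up to the graph of $f$. On this graph, $\varphi_t=0$ and $A_2\varphi_{xx}=F$.
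\end{lemma}

\begin{proof}
If $f(s)<f(t)$, then $\frac c2(f(t)-f(s))^2\le\varphi(s,f(t))-\varphi(t,f(t))$. Hence $f$ is continuous. For $0<\xi<c\eta/2$, define $x(t,\xi)>f(t)$ by $\varphi_x(t,x(t,\xi))=\xi$, and let
\[
\varphi^*(t,\xi)\coloneqq\xi\,x(t,\xi)-\varphi(t,x(t,\xi)),\qquad\varphi^*(t,0)\coloneqq0.
\]
This function is continuous up to $\xi=0$ and smooth for $\xi>0$, where $\varphi^*_\xi=x$, $\varphi^*_t=-\varphi_t$ and $\varphi^*_{\xi\xi}=1/\varphi_{xx}\in[1/C,1/c]$. It solves
\begin{equation}\label{eq:leg}
\varphi^*_t+A_2(t,\varphi^*_\xi)\,G(\varphi^*_{\xi\xi})=\Phi(t,\xi,\varphi^*,\varphi^*_\xi)
\end{equation}
with $\Phi$ smooth and $G(y)=-1/y$ on $[1/C,1/c]$. We extend $G$ to a smooth concave function on $\R$ whose derivative lies between two positive constants.

Since $\varphi^*_t$ and $\varphi^*_{\xi\xi}$ are bounded, $\varphi^*_\xi$ is H\"older continuous up to $\xi=0$. So \eqref{eq:leg} can be read as a concave, uniformly parabolic equation whose coefficient and right-hand side are H\"older functions of $(t,\xi)$. A continuous viscosity solution of such an equation which vanishes on a flat piece of the lateral boundary has H\"older continuous $\varphi^*_t$ and $\varphi^*_{\xi\xi}$ up to that piece \cite{Wang}.

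The difference quotients of $\varphi^*$ in time then solve linear equations with uniformly H\"older coefficients and zero boundary data. Schauder estimates and \eqref{eq:leg} give, by induction, that $\varphi^*$ is smooth up to $\xi=0$. Hence $f=\varphi^*_\xi(\cdot,0)$ is smooth, and so is $\varphi$ up to the graph of $f$. The last statement follows by differentiating $\varphi(t,f(t))=0$.
\end{proof}

\begin{theorem}\label{thm:a}
Part {\rm(iii)} of Theorem \ref{thm:main} holds.
\end{theorem}

\begin{proof}
Let $t_0\in(0,T)$ and $u(t_0,x_0)=0$. Then $u=0$ on $[t_0,T]\times(-\infty,x_0]$, and Proposition \ref{prop:limit}(ii) gives $\Theta(t_0,x_0)\le0$. In particular $\{\Theta>0\}\cap\{0<t<T\}\subset\cC$.

Suppose that $\Theta(t_0,x_0)=0$. Since $\Theta_x>0$, near $(t_0,x_0)$ the set $\{\Theta>0\}$ is the region to the right of a smooth curve through that point. This region lies in $\cW$, and $u$ is a positive supersolution there. Hopf's lemma gives $u_x(t_0,x_0)>0$, which is false. Thus $\Theta(t_0,x_0)<0$.

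In $\cW$ we have $Au_{xx}=w-\Theta-\mu u_x+ru$ with $w\ge0$ locally bounded. Hence $c\le u_{xx}\le C$ in the part of $\cC$ near $(t_0,x_0)$. For small $\eta$ and $t$ close to $t_0$, the inequality $a(t)<x_0-\eta/2$ would give $u(t,x_0)\ge c\eta^2/8$, against the continuity of $u$. So $a$ is lower semicontinuous. It is upper semicontinuous because $\cC$ is open.

If $x_0=a(t_0)$, we apply Lemma \ref{lem:leg} with $\varphi=u$, $f=a$ and $F=-\Theta$. This proves all the claims except $\dot a>0$. To the right of $a$ the function $w$ is positive, because $w_x>0$, and it satisfies $w_t+\cL w-rw=\Theta_t\le0$. It vanishes on $a$, so Hopf's lemma gives $w_x>0$ there. Differentiating $u_x(t,a(t))=0$ yields $\dot a=w_x/u_{xx}>0$.
\end{proof}

\section{Smoothness at the boundary \texorpdfstring{$\theta$}{theta}}\label{sec:theta}

Fix a window $I=[x_*,R]$ and put $I'\coloneqq[x_*,R+1]$. Let $C_0$ be the constant of Proposition \ref{prop:gap} for $I'$, and choose $\kappa_0\in(0,1)$ with $C_0\kappa_0^2\le1/2$. The Lebesgue measure $\Lambda(t)$ of $\cM_t\cap I'$ is non-increasing in $t$. We call $t_0\in(0,T)$ \emph{slow} if it is not the value of $\theta$ at a strict local maximum and
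\begin{equation}\label{eq:slow}
\Lambda(t_0-\delta)-\Lambda(t_0+\delta)\le\kappa_0\sqrt\delta\qquad\text{for all sufficiently small }\delta>0.
\end{equation}
We are going to show that slow times are regular. Until Theorem \ref{thm:size}, $t_0$ is a fixed slow time.

\begin{lemma}\label{lem:finite}
The set $\cM_{t_0}\cap I'$ has finitely many components. Each component that meets $I$ is an interval $[b_0,j_0]$ with $x_*<b_0<j_0$.
\end{lemma}

\begin{proof}
By Proposition \ref{prop:gap}, a gap at time $t_0$ of small length $\ell$, with both ends in $I'$, is contained in $\cM_{t_0-C_0\ell^2}$. Then \eqref{eq:slow} gives $\ell\le\kappa_0\sqrt{C_0}\,\ell<\ell$. So the lengths of such gaps are bounded from below, and their number is finite. An isolated point of $\cM_{t_0}$ would be a strict local maximum of $\theta$ with value $t_0$, and $x_*\notin\cM_{t_0}$.
\end{proof}

Fix one such component $[b_0,j_0]$. Choose $\eta\in(0,1/4)$ so small that $[t_0-\eta,t_0+\eta]\subset(0,T)$, that $u>0$ on $[t_0-\eta,t_0+\eta]\times[b_0-3\eta,\infty)$, and that $\theta<t_0$ on $[b_0-3\eta,b_0)$. For $t$ near $t_0$ define
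\[
b(t)\coloneqq\min\{x\ge b_0-\eta:\theta(x)\ge t\}.
\]
By \eqref{eq:slow} this is well defined and, since $\theta(b_0)=t_0$,
\begin{equation}\label{eq:bpar}
b(t_0)=b_0<b(t_0+\delta)\le b_0+\sqrt\delta\qquad\text{for small }\delta>0.
\end{equation}
The function $b$ is non-decreasing and left-continuous, hence continuous at $t_0$. Choose $\delta_0\in(0,\eta/8)$ so that, for $|t-t_0|<3\delta_0$, we have $|b(t)-b_0|\le\eta/2$ and $\theta<t$ on $[b_0-3\eta,b(t))$. Then $b(t)$ is the right end of a gap and $\theta(b(t))=t$.

Let $Y$ be the diffusion with generator $A\partial_{xx}+(A_x+\mu)\partial_x$, as in \cite{BDsaddle,BM}. If $Z$ is either $Y$ or $X^0$, started from $x$, then for each choice of sign
\begin{equation}\label{eq:lil}
\inf\big\{s\ge0:\pm(Z_s-x)\ge3(\rho+\sqrt s)\big\}\to0\quad\text{in probability as }\rho\downarrow0,
\end{equation}
locally uniformly in $x$. Indeed, a bi-Lipschitz change of variable turns $Z$ into a Brownian motion with locally bounded drift, and the law of the iterated logarithm applies.

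\begin{proposition}\label{prop:b}
Near $t_0$ the function $b$ is smooth with $\dot b>0$, and $u$ is smooth up to its graph from the left. On the graph, $z_x=z_t=0$ and $H_x>0$.
\end{proposition}

\begin{proof}
Let $\cU\coloneqq\{(t,x):|t-t_0|<3\delta_0,\ b_0-\eta\le x<b(t)\}\subset\cW$.

\textbf{Step 1: $q$ is bounded on $\cU$.} Let $(t,x)\in\cU$ and $d=b(t)-x\le3\eta/2$. Gaps grow with time, so $[t,t+d^2]\times[x-d/2,x+d/2]\subset\cW$. In this cylinder $z\ge0$ solves \eqref{eq:z}. Harnack's inequality and \eqref{eq:quad} give
\[
\sup_{|y-x|\le d/4}z(t+d^2/2,y)\le C\big(z(t,x)+d^2\big)\le Cd^2.
\]
Since $z_t\ge0$, the same bound holds on $[t,t+d^2/2]\times[x-d/4,x+d/4]$. Rescaled interior Schauder estimates yield $q(t,x)=z_t(t,x)\le C$.

\textbf{Step 2: $q\to0$ as $(t,x)\to(t_0,b_0)$ in $\cU$.} Fix $(t,x)\in\cU$ with $|t-t_0|<\delta_0$, start $Y$ from $x$, and put
\[
\sigma_b\coloneqq\inf\{s\in[0,\delta_0]:Y_s\ge b(t+s)\},\qquad\zeta\coloneqq\inf\{s\ge0:Y_s\le b_0-\eta\}\wedge\delta_0,
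\]
with $\inf\varnothing=\infty$. As $b$ is non-decreasing, $Y_{\sigma_b}=b(t+\sigma_b)$ on $\{\sigma_b<\infty\}$.

The law of $\sigma_b$ on $\{\sigma_b\le\zeta\}$ is absolutely continuous. To see this we may assume, by an increasing change of variable and Girsanov's theorem, that $Y$ is a Brownian motion. On $\{s<\sigma_b\le s'\}$ the first passage time of $Y$ at the fixed level $b(t+s)$ lies in $(s,s']$. The densities of these passage times are bounded uniformly in $s$, because $b(t+s)\ge b(t)>x$. Thus $\P(s<\sigma_b\le s')\le C_{t,x}(s'-s)$.

For $\delta<\delta_0$ consider the continuous function $V_\delta(s,y)\coloneqq(z(s+\delta,y)-z(s,y))/\delta$. By Step 1 and \eqref{eq:z}, both $V_\delta$ and $(\partial_t+\cG)V_\delta$ are bounded along the path $(t+s,Y_s)$ before $\sigma_b\wedge\zeta$, uniformly in $\delta$. Dynkin's formula gives
\[
V_\delta(t,x)\le\E\big[V_\delta(t+\sigma_b,b(t+\sigma_b))\ind_{\{\sigma_b\le\zeta\}}\big]+C\big(\P(\zeta<\sigma_b)+\E[\sigma_b\wedge\zeta]\big).
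\]
By \eqref{eq:quad},
\[
V_\delta(s,b(s))=z(s+\delta,b(s))/\delta\le C\big(b(s+\delta)-b(s)\big)^2/\delta.
\]
This tends to zero as $\delta\to0$ for a.e.\ $s$, since monotone functions are a.e.\ differentiable. By absolute continuity and bounded convergence,
\begin{equation}\label{eq:qsmall}
q(t,x)\le C\big(\P(\zeta<\sigma_b)+\E[\sigma_b\wedge\zeta]\big),
\end{equation}
with $C$ independent of $(t,x)$. If $|t-t_0|\le\rho^2$ and $|x-b_0|\le\rho$, then \eqref{eq:bpar} gives $b(t+s)\le x+2\rho+\sqrt s$ for small $s$ and $\rho$. By \eqref{eq:lil}, the right-hand side of \eqref{eq:qsmall} tends to zero with $\rho$.

\textbf{Step 3: conclusion.} We claim that $H_x(t_0,b_0)>0$. Otherwise Lemma \ref{lem:fit} gives $H_x(t_0,b_0)=0>H_{xx}(t_0,b_0)$. For $t$ slightly larger than $t_0$, the point $b(t)$ is slightly larger than $b_0$. Since $H_{tx}\le0$, we get $H_x(t,b(t))\le H_x(t_0,b(t))<0$, which contradicts Lemma \ref{lem:fit}.

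By Step 1, $D_x$ is bounded on $\cU$, and $D(t,b(t)-)=0$. Hence $z_x\to0$ as $(t,x)\to(t_0,b_0)$ in $\cU$. Step 2 and \eqref{eq:z} now give $Az_{xx}\to H_x(t_0,b_0)>0$. So Lemma \ref{lem:leg} applies to $\varphi(t,x)=z(t,-x)$ and $f=-b$ in a small rectangle. The smoothness of $u$ follows by integrating in $x$ from a fixed point of the gap. Finally $\dot b>0$, because $\theta(b(t))=t$ and $\theta$ is Lipschitz.
\end{proof}

In particular, near $b_0$ the function $\theta$ is the inverse of $b$, and so it is increasing. The next lemma excludes gaps that open inside $[b_0,j_0]$ at time $t_0$, in a quantitative way.

\begin{lemma}\label{lem:inside}
For all small $\delta>0$ and all $t\le t_0+\delta/2$ in a fixed neighbourhood of $t_0$,
\begin{equation}\label{eq:inside}
[b(t),j_0-\sqrt\delta]\subset\cM_t.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:slow}, the set $[b_0,j_0]\setminus\cM_{t_0+\delta}$ has measure at most $\kappa_0\sqrt\delta$. So there is a point $y\in\cM_{t_0+\delta}\cap[j_0-\sqrt\delta,j_0]$, and each gap at time $t_0+\delta$ between $b(t_0+\delta)$ and $y$ has length at most $\kappa_0\sqrt\delta$. By Proposition \ref{prop:gap},
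\[
\theta\ge t_0+\delta-C_0\kappa_0^2\delta\ge t_0+\delta/2\qquad\text{on }[b(t_0+\delta),y].
\]
On $[b(t),b(t_0+\delta)]$ we have $\theta\ge t$, because $\theta$ is increasing there.
\end{proof}

Let $\cM^b$ be the interior of the set of points $(t,x)$ with $t$ near $t_0$, $x>b(t)$ and $[b(t),x]\subset\cM_t$. By \eqref{eq:inside}, it contains $\{t_0\}\times(b_0,j_0)$. On $\cM^b$ the function $\hat u(t,x)$ equals the smooth function $\omega(t)\coloneqq\hat u(t,b(t))$. Since $\hat u_x=0$ on the graph of $b$, we have $\dot\omega(t)=-w(t,b(t)-)$, so $u_t$ is continuous across $b$. Evaluating \eqref{eq:D} at $b(t)-$ and then in $\cM^b$, we obtain
\begin{equation}\label{eq:omega}
r\omega(t)-\dot\omega(t)=H(t,b(t)),\qquad 0\le m=F\ \text{ in }\cM^b,
\end{equation}
where $F(t,x)\coloneqq H(t,x)-H(t,b(t))$.

\begin{proposition}\label{prop:j}
Suppose that $j_0\le R$. Then near $(t_0,j_0)$ we have $\cM=\{x\le j(t)\}$, for a smooth function $j$ with $\dot j<0$. The function $u$ is smooth up to the graph of $j$ from the right, and there $u_t=\dot\omega$ and $Au_{xx}=-F<0$.
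\end{proposition}

\begin{proof}
By Lemma \ref{lem:finite}, $j_0$ is the left end of a gap at time $t_0$.

\textbf{Step 1: $w\to-\dot\omega(t_0)$ as $(t,x)\to(t_0,j_0)$ in $\cW$.} The functions
\[
w_\delta(t,x)\coloneqq\big(u(t,x)-u(t+\delta,x)\big)/\delta
\]
are non-decreasing in $x$ and locally bounded, uniformly in $\delta$. Comparing with a point of $\cM^b$ and letting $\delta\to0$, we find $w(t,x)\ge-\dot\omega(t)$ at points of $\cW$ near $(t_0,j_0)$.

For the upper bound, let $(t,x)\in\cW$ with $|t-t_0|\le\rho^2$ and $|x-j_0|\le\rho$. Start $X^0$ from $x$ and put
\[
\sigma_j\coloneqq\inf\big\{s\ge0:X^0_s\le j_0-2\sqrt{s+\rho^2}\big\},\qquad\zeta\coloneqq\inf\{s\ge0:X_s^0\ge j_0+1\}\wedge\delta_1,
\]
where $\delta_1>0$ is small and fixed. By \eqref{eq:inside} with $\delta=3(\sigma_j+\rho^2)$, the point $(t+\sigma_j,X^0_{\sigma_j})$ lies in $\cM^b$ on $\{\sigma_j\le\zeta\}$, provided $\rho$ is small.

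By \eqref{eq:w} and Lemma \ref{lem:pen} we have $w^\eps_t+\cL w^\eps\ge\Theta_t$. We average this inequality over time shifts in $[0,\delta]$, apply Dynkin's formula and let $\eps\to0$. This gives
\[
w_\delta(t,x)\le\E\big[w_\delta(t+\sigma_j\wedge\zeta,X^0_{\sigma_j\wedge\zeta})\big]+C\,\E[\sigma_j\wedge\zeta].
\]
Since $u$ is smooth in $\cW$ and in $\cM^b$, letting $\delta\to0$ yields
\[
w(t,x)\le\E\big[-\dot\omega(t+\sigma_j)\ind_{\{\sigma_j\le\zeta\}}\big]+C\big(\P(\zeta<\sigma_j)+\E[\sigma_j\wedge\zeta]\big).
\]
By \eqref{eq:lil}, the right-hand side tends to $-\dot\omega(t_0)$ as $\rho\to0$.

\textbf{Step 2: $F(t_0,j_0)>0$.} Step 1, \eqref{eq:D} and \eqref{eq:omega} give
\begin{equation}\label{eq:Dlim}
D(t,x)\to F(t_0,j_0)\qquad\text{as }(t,x)\to(t_0,j_0)\text{ in }\cW.
\end{equation}
We know that $F(t_0,\cdot)\ge0$ on $[b_0,j_0]$. If $F(t_0,j_0)=0$, then $H_x(t_0,j_0)\le0$. On the other hand, $q(t_0,\cdot)\ge c$ immediately to the right of $j_0$ by \eqref{eq:nondeg}. So \eqref{eq:z} gives $D_x(t_0,\cdot)<0$ there, and then $D(t_0,\cdot)<0$ by \eqref{eq:Dlim}. Since $z(t_0,j_0)=0$, this makes $z$ negative, which is impossible.

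\textbf{Step 3: conclusion.} By Step 2 and \eqref{eq:Dlim}, we have $D\ge c$ and $c\le z_x\le C$ in the part of $\cW$ near $(t_0,j_0)$. By Lemma \ref{lem:fit}, no gap has its right end in this neighbourhood. For small $\eta'>0$ and $t$ close to $t_0$, we have $[b(t),j_0-\eta'/2]\subset\cM_t$, while $[j_0+\eta'/2,j_0+\eta']$ does not meet $\cM_t$. Therefore
\[
\cM_t\cap[b(t),j_0+\eta']=[b(t),j(t)]\qquad\text{for some $j(t)$ with }|j(t)-j_0|\le\eta'/2.
\]
The function $\varphi(t,x)\coloneqq\omega(t)-\hat u(t,x)$ has $\varphi_x=z$, and it vanishes together with $\varphi_x$ at $j(t)$. By \eqref{eq:omega}, it solves $\varphi_t+\cL\varphi-r\varphi=F$ in $\cW$. Lemma \ref{lem:leg} gives the smoothness and the boundary values. Finally $\dot j<0$, because $j$ is non-increasing, $\theta(j(t))=t$ and $\theta$ is Lipschitz.
\end{proof}

\begin{theorem}\label{thm:size}
Every slow time is regular for $I$, and $\cH^{1/2}(\Sigma_I)<\infty$.
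\end{theorem}

\begin{proof}
Let $t_0$ be slow. By Lemmas \ref{lem:finite} and \ref{lem:inside}, the only points of $I$ where $\theta=t_0$ are end points of the finitely many components $[b_0,j_0]$. Propositions \ref{prop:b} and \ref{prop:j} and formula \eqref{eq:omega} give the properties in Definition \ref{def:reg}. The second identity in \eqref{eq:jump} follows by differentiating $v_x(t,j(t))=\alpha_0$.

A function has at most countably many strict local maxima. So, with countably many exceptions, each $t\in\Sigma_I$ admits arbitrarily small $\delta$ with $\Lambda(t-\delta)-\Lambda(t+\delta)>\kappa_0\sqrt\delta$. By Vitali's covering lemma we can select disjoint intervals $[t_n-\delta_n,t_n+\delta_n]$ of this kind, with $\sup_n\delta_n$ as small as we wish, whose five-fold enlargements cover all such $t$. Since $\Lambda$ is monotone,
\[
\sum_n(10\,\delta_n)^{1/2}\le\frac{\sqrt{10}}{\kappa_0}\sum_n\big(\Lambda(t_n-\delta_n)-\Lambda(t_n+\delta_n)\big)\le\frac{\sqrt{10}}{\kappa_0}\,(R+1-x_*).\qedhere
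\]
\end{proof}

\begin{remark}
Suppose that the hypotheses of \cite{BM} hold as well. Then the action boundary is a single continuous curve $b$, and the main theorem of \cite{BM} supplies Steps 1 and 2 of Proposition \ref{prop:b} at every time. Step 3 then shows that $b\in C^\infty(0,T)$, so there are no singular times.
\end{remark}

\section{Failure of global \texorpdfstring{$C^1$}{C1}-regularity}\label{sec:ex}

In this section $\mu=0$, $r=0$, $g=0$ and $\sigma$ is constant, so that $H=\Theta=h$.

\begin{lemma}\label{lem:kink}
Let $x_1<y<x_2$ and suppose that $t_1\coloneqq\theta(y)=\min_{[x_1,x_2]}\theta$ satisfies $0<t_1<\theta(x_2)$. Then $v(\cdot,x_2)$ is not differentiable at $t_1$.
\end{lemma}

\begin{proof}
By Theorem \ref{thm:main} and Definition \ref{def:reg}(ii), $v_t(t,x_2)=-h(t,\pi(t,x_2))$ for a.e.\ $t<\theta(x_2)$. We have $\pi(t,x_2)\le x_1$ for $t\le t_1$ and $\pi(t,x_2)\ge y$ for $t>t_1$. The claim follows, because $v(\cdot,x_2)$ is Lipschitz and $h(t_1,x_1)<h(t_1,y)$.
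\end{proof}

\begin{proposition}\label{prop:examples}
Each of the following occurs for some data satisfying Assumptions \ref{ass:1} and \ref{ass:2}.
\begin{itemize}
\item[i)] The payoff $h$ is bounded, takes both signs and does not depend on time, and $v\notin C^1((0,T)\times\R)$.
\item[ii)] The horizon is $T=2$, and $\cM_1$ is any prescribed non-empty compact set $E\subset\R$. If $E$ is a Cantor set, there are infinitely many times at which $v_t$ fails to exist at some point of $E$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Take $\alpha_0=1$ and $T=20$. Let $h=h(x)$ be smooth, with bounded derivatives, $|h|\le1$ and $h_x>0$, and negative near $-\infty$. We choose it so that $h>0$ and $h_x\ge1/8$ on $[-2,2]$, and $h_x\ge4$ near $\pm1$.

Suppose that $h_x\ge\kappa\ge1/8$ on $[x_0-\eta,x_0+\eta]\subset[-2,2]$ and that $4A<\kappa\eta^2$. On $[T-2/\kappa,T]\times[x_0-\eta,x_0+\eta]$ consider
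\[
\bar z(t,x)\coloneqq1-\kappa(T-t)/2+(x-x_0)^2/\eta^2\ge0.
\]
We have $\bar z\ge1\ge z$ at $t=T$ and on the lateral sides, and $\bar z_t+A\bar z_{xx}<\kappa$. For $t<T$ the rectangle lies in $\cC$, because $h>0$ there. So $z_t+Az_{xx}\ge\kappa$ wherever $z>0$, and $z-\bar z$ has no positive maximum. This gives $\theta(x_0)\ge T-2/\kappa$.

Hence, if $\sigma$ is small, $\theta\ge4$ on $[-1,1]$ and $\theta(\pm1)\ge T-1/2$. Since $0\le v(T-1/2,\cdot)\le1/2$, the interval $[-1,1]$ is not contained in $\cM_{T-1/2}$. Lemma \ref{lem:kink} applies with $x_1=-1$ and $x_2=1$.

(ii) Take $\alpha_0=T=2$. Let $\phi\ge0$ be smooth, with zero set $E$ and with $\phi(x)=|x|$ for large $|x|$. Put $f(x)\coloneqq1+\int_{-\infty}^x\e^{-\phi(y)}\ud y$, so that $|f''|+|f'''|\le Cf'\le Cf$. Writing $s=T-t$, define
\[
h(t,x)\coloneqq(1+2s)f(x)-(s+s^2)Af''(x),\qquad v^0(t,x)\coloneqq(s+s^2)f(x).
\]
Assumption \ref{ass:2} holds if $\sigma$ is small. The function $v^0\ge0$ solves $v^0_t+Av^0_{xx}+h=0$, vanishes at $T$, and satisfies $0\le v^0_x\le\alpha_0$ for $t\ge1$. For such $t$, It\^o's formula gives
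\[
\cJ_{t,x}(\tau,0)\le v^0(t,x)\le\cJ_{t,x}(T-t,\nu)\qquad\text{for all }(\tau,\nu)\in\cT_t\times\cA_t.
\]
Thus $v=v^0$ for $t\ge1$, and so $\theta=1$ on $E$ and $\theta<1$ elsewhere.

A Cantor set has arbitrarily short complementary intervals $(x_1,x_2)$. By Proposition \ref{prop:gap}, the minimum of $\theta$ on such an interval lies in $[1-C_0(x_2-x_1)^2,1)$. These minima take infinitely many positive values, and Lemma \ref{lem:kink} applies at each of them.
\end{proof}

Thus $\Sigma_I$ can be infinite, and at a singular time the action set can have uncountably many components. We do not know whether the exponent $1/2$ in Theorem \ref{thm:main} can be lowered, nor whether $\Sigma_I$ is locally finite for real-analytic data.

\end{document}
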